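# All or nothing: the bounds that optimization algorithms inherit from differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inertial differential equations for convex minimization, with linear damping that may depend on time and have memory, and their explicit one-leg discretizations of Störmer type. The step-size $h$ and the Lipschitz constant $L$ are tied by $h^2L=c$, as acceleration requires. We prove that each discretization has a threshold $c^\star\in[0,2]$, independent of the equation. For $c>c^\star$ and small $h$, the algorithm fails to converge, whatever constant damping is used. For $c<c^\star$, it inherits as $h\downarrow0$ every worst-case rate of every autonomous equation. After adding a negligible number of gradient steps, it also inherits the finite-time bounds of all the equations, with the same constants. No Lyapunov function is assumed to be known: we prove converse theorems that supply a Lyapunov certificate for the equation and an energy for the discretization. As an application, no damping in this class guarantees a decay faster than $e^{-\sqrt{2m}\,t}$ on all $m$-strongly convex functions.

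## 1 Introduction

The subject of this paper is the passage from convergence bounds for differential equations to convergence bounds for optimization algorithms.

Let $\mathcal F_{m,L}$ be the class of $m$-strongly convex functions with $L$-Lipschitz gradient. The standard model for accelerated minimization in this class is Polyak's equation
$$\ddot x+b\dot x+\nabla f(x)=0. \tag{1.1}$$
For $b$ proportional to $\sqrt m$, its solutions converge at a rate proportional to $\sqrt m$, regardless of $L$. For any $\gamma$, the algorithm
$$x_{k+1}=x_k+(1-hb)(x_k-x_{k-1})-h^2\nabla f\big(x_k+\gamma(x_k-x_{k-1})\big) \tag{1.2}$$
is consistent with (1.1). The choice $\gamma=1-hb$ gives Nesterov's method and $\gamma=0$ the Heavy Ball method.

To turn the rate of (1.1) into an accelerated rate per step, $h^2L$ has to stay away from zero. The convergence theory of numerical integrators then says nothing. For instance, if $f=Lx^2/2$ and $h^2L=1$, Nesterov's method finds the minimizer in one step, while the solutions of (1.1) keep oscillating.

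Sanz-Serna and Zygalakis [1] constructed matching Lyapunov functions for (1.1) and for Nesterov's method. They stressed that the continuous analysis does not involve $L$, likened (1.2) to Dahlquist's one-leg methods, and showed that most discretizations have no Lyapunov function of the form they considered. Their rates were improved in [2]. Many other pairs of equations and algorithms have been matched one at a time [3, 4], and [5] systematically discretizes known Lyapunov proofs. Sufficient conditions for bounds in continuous time are given in [6, 7, 8].

On the negative side, the Heavy Ball method does not accelerate [9]. Exact worst-case results for Nesterov's method and for discretizations of (1.1) have recently appeared in [10, 11, 12]. In particular, [12] shows that the limiting equation puts a ceiling on the rate of every finite-memory family that discretizes it.

We ask for a general principle in the opposite direction: *if a bound is true for the equation, when is it true for the algorithm?* We treat all systems
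$$\dot x=v,\qquad \dot\eta=-A(t)\eta-e_1\nabla f(x),\qquad \eta=(v,w)\in\mathbb R^d\times(\mathbb R^d)^{n-1}, \tag{1.3}$$
where $A$ is any $C^1$ function with values in $\mathbb R^{n\times n}$ and $e_1g=(g,0)$. The case $n=1$ is (1.1) with time-dependent friction, and the variables $w$ provide memory. Our results are the following.

1. Each one-leg method (2.1) has a threshold $c^\star$. If $h^2L=c>c^\star$ and $h$ is small, the algorithm fails to converge on some strongly convex function (Theorem 3.3).
2. Every bound (2.3) for (1.3) that is independent of $L$ and $d$ has a Lyapunov certificate, and the energy enters that certificate with a *nonnegative* weight (Theorem 4.2).
3. If $h^2L=c<c^\star$, the algorithm inherits the rates and the constants of the equation (Theorems 5.2 and 5.3). Thus a method that merely *converges* for one autonomous equation as $h\downarrow0$ inherits, at any smaller $c$, the bounds of all equations (1.3).
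4. No equation (1.3) has a worst-case rate above $\sqrt{2m}$, and no method has $c^\star>2$. Both limits are sharp (Theorem 6.2).

Section 2 fixes the notation. Sections 3 and 4 deal separately with the algorithms and the equations, and Section 5 puts the two together. Section 6 discusses particular methods and the limits in item 4.

## 2 Preliminaries

We allow $m\ge0$ and every finite dimension $d$. Functions in $\mathcal F_{m,L}$ are assumed to have a minimizer $x^\star$, and we normalize $x^\star=0$, $f(x^\star)=0$. We set $\mathcal F_m=\bigcup_{L>m}\mathcal F_{m,L}$. Constants $C$, and those implied by $O(\cdot)$, never depend on $h$, $d$, $f$ or the initial data, except in Section 4.1, where a path is fixed.

### 2.1 Optimization methods

A *method* is a choice of real numbers $\gamma_0,\dots,\gamma_\ell,\bar\gamma$. Applied to (1.3), it gives the algorithm
$$\begin{aligned}
\eta_{k+1}&=\eta_k-hA(kh)\eta_k-he_1\nabla f(y_k),\qquad x_{k+1}=x_k+hv_{k+1},\\
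y_k&=x_k+h\sum_{j=0}^{\ell}\gamma_jv_{k-j}-\bar\gamma h^2r_k,\qquad r_k=(A(kh)\eta_k)_1 .
\end{aligned}\tag{2.1}$$
For $n=1$, $\ell=0$, $\bar\gamma=0$ this is (1.2). Nesterov's method has $\ell=0$, $\gamma_0=\bar\gamma=1$. Larger values of $\ell$ include the one-leg forms of the explicit Störmer multistep methods. We write $\gamma=\sum_j\gamma_j$ and measure the state by
$$\mathcal N_k=f(x_k)+\|x_k\|^2+\|\eta_k\|^2+\sum_{j=1}^\ell\|v_{k-j}\|^2 .$$

For $j\in\mathbb Z\setminus\{0\}$, $c>0$ and $0<|\omega|\le\pi$, put
$$\chi(z)=\frac z{(z-1)^2}+\frac{\sum_i\gamma_iz^{-i}}{z-1},\qquad
\phi_j(\omega;c)=\operatorname{Re}\Big[(1-e^{-\mathrm ij\omega})\Big(\chi(e^{\mathrm i\omega})+\frac1c\Big)\Big].$$
A *multiplier at level $c$* is a finitely supported sequence $\nu_j\ge0$, $j\neq0$, such that
$$\nu_1>0,\qquad \sum_j j\nu_j=1,\qquad \sum_j\nu_j\phi_j(\omega;c)\ge0\quad\text{for all }\omega. \tag{2.2}$$
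This is a condition of Zames–Falb type [13] for the undamped problem. A multiplier at one level is also a multiplier at all lower levels. We define $c^\star$ as the supremum of the levels that have a multiplier, with $c^\star=0$ if there are none.

### 2.2 Continuous-time systems

Let $\alpha_0,\alpha_1\ge0$. Let $Q_0,Q_1$ be quadratic forms in $(x,\eta)$ with matrices $P_0\otimes I_d$ and $P_1\otimes I_d$, where $P_0,P_1\succeq0$. We call the bound
$$\alpha_1f(x(T))+Q_1(x(T),\eta(T))\le\alpha_0f(x(0))+Q_0(x(0),\eta(0)) \tag{2.3}$$
*valid* if it holds for all $f\in\mathcal F_m$ and all solutions of (1.3). Nothing is assumed about how it was proved. We write $b=A_{11}$, and $A_{12},A_{21},A_{22}$ for the other blocks of $A$ in the splitting $\eta=(v,w)$.

### 2.3 Known results

We use three facts.

**(I) Interpolation** ([14] for finite sets, [15] in general). A family $(X_i,G_i,U_i)$ consists of points, gradients and values of a convex function with $L$-Lipschitz gradient if and only if, for all $i,j$,
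$$U_j-U_i-\langle G_i,X_j-X_i\rangle\ge\|G_i-G_j\|^2/(2L).$$

**(II) Oracle complexity** [16, Corollary 3]. Let $m>0$. For any deterministic method with $k$ first-order oracle calls in dimension $2k+1$, the supremum of $f(x^{\rm out})$ over $f\in\mathcal F_{m,L}$ and $\|x^{\rm in}-x^\star\|\le1$ is at least $\frac m2(1-\sqrt{m/L})^{2k}$.

**(III) Gradient descent** (standard). For $f\in\mathcal F_{0,L}$, the steps $z_{j+1}=z_j-\nabla f(z_j)/L$ do not increase $f$, $\|z\|$ or $\|\nabla f\|$. Moreover, for every $y$,
$$\|\nabla f(z_M)\|^2\le \frac{2L}Mf(z_0),\qquad f(z_M)\le f(y)+\frac L{2M}\|z_0-y\|^2 .$$

## 3 A Lyapunov function for one-leg methods

### 3.1 The construction

Fix $c<c^\star$ and a multiplier $\nu$ at a level $c_1>c$. Let $h^2L=c$ and $f\in\mathcal F_{0,L}$. We regard the damping as a perturbation and study
$$v_{k+1}=v_k-hg_k-hr_k,\quad x_{k+1}=x_k+hv_{k+1},\quad y_k=x_k+h\sum_j\gamma_jv_{k-j}-h^2r_k'. \tag{3.1}$$
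Here $g_k=\nabla f(y_k)$, and $r_k,r_k'$ are arbitrary vectors that vanish for large $k$.

Let $R$ be a sufficiently large integer, depending only on the method and on $\nu$. Set $p_k=v_k-v_{k+1}$ and $\epsilon_k=h(\|r_k\|+\|r'_k\|)$. For $k\ge R$, set
$$\hat\epsilon_k=\max_{|i|\le R}\epsilon_{k+i},\qquad \pi_k=\hat\epsilon_k+\max_{|i|\le R}\|p_{k+i}\|.$$
Note that $h\|g_{k+i}\|\le\pi_k$ for $|i|\le R$.

*First step.* For $j$ in the support of $\nu$, we have $(y_k-y_{k-j})/h=d_{k,j}+O(\hat\epsilon_k)$. Here $d_{k,j}$ is a fixed linear combination of the velocities $v_{k+i}$ whose coefficients add up to $j$, so that $d_{k,j}=jv_k+O(\pi_k)$. By (I),
$$f(y_k)-f(y_{k-j})\le\langle g_k,y_k-y_{k-j}\rangle-\|hg_k-hg_{k-j}\|^2/(2c).$$
We substitute $hg_k=p_k-hr_k$ and sum with weights $\nu_j$. This gives
$$\sum_j\nu_j\big(f(y_k)-f(y_{k-j})\big)\le B_k-\delta\|p_k-p_{k-1}\|^2-h\langle r_k,v_k\rangle+C\hat\epsilon_k\pi_k, \tag{3.2}$$
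where $\delta=\frac{\nu_1}2(1/c-1/c_1)>0$ and
$$B_k=\sum_j\nu_j\Big(\langle p_k,d_{k,j}\rangle-\frac1{2c_1}\|p_k-p_{k-j}\|^2\Big).$$

*Second step.* We factorize as in Dahlquist's theory of G-stability [17]. Write $B_k=\sum b_{il}\langle v_{k+i},v_{k+l}\rangle$ with symmetric coefficients. Its symbol $\sum b_{il}\cos((i-l)\omega)$ is its value on the plane sequence $v_k=e^{\mathrm ik\omega}$. On that sequence $d_{k,j}=-(1-e^{-\mathrm ij\omega})\chi(e^{\mathrm i\omega})p_k$. The symbol is therefore
$$-|1-e^{\mathrm i\omega}|^2\sum_j\nu_j\phi_j(\omega;c_1)\le0,$$
and it vanishes at $\omega=0$.

By the Fejér–Riesz theorem, the symbol equals $-|\sum_l\psi_le^{\mathrm il\omega}|^2$, with real $\psi_l$ and $\sum\psi_l=0$. A form with zero symbol has zero coefficient sum along each diagonal, and hence telescopes. Thus
$$B_k+\Big\|\sum_l\psi_lv_{k+l}\Big\|^2=K_k-K_{k+1},\qquad K_k=\sum\kappa_{il}\langle v_{k+i},v_{k+l}\rangle,$$
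with finitely many coefficients $\kappa_{il}$. Taking $v_k=v-kp$ and comparing the terms in $\langle v,p\rangle$, we find $2\sum\kappa_{il}=\sum j\nu_j=1$.

*Third step.* The left-hand side of (3.2) equals $\Pi_{k+1}-\Pi_k$, where $\Pi_k$ is a fixed linear combination of the $f(y_{k+i})$ with coefficient sum $\sum j\nu_j=1$. Define $E_k=\Pi_k+K_k$. Then, for $k\ge R$,
$$E_{k+1}\le E_k-\delta\|p_k-p_{k-1}\|^2-h\langle r_k,v_k\rangle+C\hat\epsilon_k\pi_k. \tag{3.3}$$
By convexity, $f(y_{k+i})-f(y_k)=O(\pi_k(\|v_k\|+\pi_k))$ for the indices involved. Therefore
$$\big|E_k-f(y_k)-\tfrac12\|v_k\|^2\big|\le C\pi_k(\|v_k\|+\pi_k). \tag{3.4}$$

The function $E_k$ is not obviously positive. Nevertheless it controls the iterates.

**Theorem 3.1.** *Let $S=\sqrt{f(x_0)}+\max_{0\le j\le\ell}\|v_{-j}\|+\sum_k\epsilon_k$. For all $k\ge0$ and $J\ge1$, the solution of (3.1) satisfies*
$$f(x_k)+f(y_k)+\|v_k\|^2\le CS^2,\qquad \sum_{i=k}^{k+J-1}\|p_i\|\le CSJ^{3/4}. \tag{3.5}$$

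*Proof.* We may assume that $\nabla f$ is bounded. Indeed, the infimal convolution of $f$ with $M\|\cdot\|$ belongs to $\mathcal F_{0,L}$ and has bounded gradient. It has the same value and gradient as $f$ wherever $\|\nabla f\|\le M$, so for large $M$ it reproduces any given finite part of the run.

The $\pi_k$ are then bounded, and (3.4) shows that $E_k-\frac14\|v_k\|^2$ is bounded below. By (3.3), both $V=\sup_{k\ge0}\|v_k\|$ and $\sum\|p_k-p_{k-1}\|^2$ are finite. Since $p_k+\dots+p_{k+l-1}=v_k-v_{k+l}$, for every $l\ge1$ we have
$$\|p_k\|\le \frac{2V}l+\sum_{i=1}^{l-1}\|p_{k+i}-p_{k+i-1}\|. \tag{3.6}$$
It follows that $\pi_k\to0$, and so $\liminf E_k\ge0$ by (3.4).

From $h^2\|\nabla f\|^2\le2cf$, the function $\sqrt f$ has Lipschitz constant $O(1/h)$. By induction, the first inequality in (3.5) holds for $k\le2R+1$, and hence $E_R\le CS^2$. Put $\Sigma=S(S+V)$. Summing (3.3) and using $\liminf E_k\ge0$, we get
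$$\sup_{k\geq R} E_k\le C\Sigma,\qquad \sum_{k\ge1}\|p_k-p_{k-1}\|^2\le C\Sigma .$$
Now (3.6) gives $\pi_k\le2V/l+C\sqrt{l\Sigma}$, and (3.4) gives $V^2\le CV^2/l^2+Cl\Sigma$. With $l$ a large constant, we obtain $V^2\le C\Sigma$, that is, $V\le CS$. The bounds on $f(y_k)$ and $f(x_k)$ follow from (3.4) and the Lipschitz property of $\sqrt f$.

Finally, by Cauchy–Schwarz, the sum of (3.6) over $J$ consecutive indices is at most $CS(J/l+l\sqrt J)$. Take $l=\lceil J^{1/4}\rceil$. ∎

### 3.2 Optimality

We now show that the construction covers every case in which the algorithm converges, apart from the borderline $c=c^\star$. Cycles on roots of unity were used for the Heavy Ball method in [9]. Their duality with multipliers is known in control theory [18]; see also [11]. The double pole of $\chi$ requires some additional work.

A *strict cycle at level $c$* consists of an integer $P\ge2$ and weights $u_1,\dots,u_{P-1}\ge0$ such that
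$$\sum_{l=1}^{P-1}u_l\,\phi_j(2\pi l/P;c)<0,\qquad j=1,\dots,P-1. \tag{3.7}$$

**Lemma 3.2.** *If $\gamma\ge0$ and there is no strict cycle at level $c$, then $c\le c^\star$.*

*Proof.* Write $\chi(e^{\mathrm i\omega})=-a(\omega)-\mathrm i\beta(\omega)$. Then $a=\omega^{-2}+O(1)$, $\beta=\gamma/\omega+O(1)$, and
$$\phi_j(\omega;c)=(1-\cos j\omega)(1/c-a)+\beta\sin j\omega .$$
For small $\omega$ this is at most $-s^2/4+Cs\le C-s^2/8$, where $s=|1-e^{-\mathrm ij\omega}|/|\omega|$. If $|j\omega|\le\pi$, then $s\ge2|j|/\pi$. Hence, at any fixed level, there is $\omega_0>0$ such that
$$\phi_j\le C\ \text{ for all }j,\omega;\qquad \phi_j\le C-j^2/20\ \text{ if }|\omega|\le\omega_0,\ |j\omega|\le\pi. \tag{3.8}$$

(1) By Ville's theorem of the alternative, for each $P$ there is a probability vector $\nu^P$ on the nonzero integers in $(-P/2,P/2]$ such that $\sum_j\nu^P_j\phi_j(2\pi l/P;c)\ge0$ for $0<l<P$. Taking $l=1$ and using (3.8), we find $\sum j^2\nu_j^P\le C$. A subsequence therefore converges in $\ell^1$ to a probability vector $\nu$ with finite second moment, and
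$$\Phi(\omega):=\sum_j\nu_j\phi_j(\omega;c)\ge0\qquad(\omega\ne0).$$
As $\omega\to0$, $\phi_j\to\gamma j-j^2/2$, with $|\phi_j|\le Cj^2$. Consequently
$$\gamma\sum_j j\nu_j\ge\tfrac12\sum_j j^2\nu_j>0, \tag{3.9}$$
and in particular $\sum j\nu_j>0$.

(2) Let $c'<c$. We show that at level $c'$ we may assume $\nu_1>0$. Suppose $\nu_1=0$. We claim that $\phi_1(\cdot\,;c')$, extended continuously to $\omega=0$, is positive at every zero of $\sum\nu_j(1-\cos j\omega)$.

At $\omega=0$ its value is $\gamma-1/2$. This is positive by (3.9), since $j^2>j$ on the support of $\nu$. Any other zero $\omega_1$ is a rational multiple of $2\pi$ with $\Phi(\omega_1)=0$. Then $0=\Phi'(\omega_1)=\beta(\omega_1)\sum j\nu_j$, so $\beta(\omega_1)=0$. If $a(\omega_1)>1/c$, the single frequency $\omega_1$, with its minimal period, would be a strict cycle. Hence $a(\omega_1)\le1/c<1/c'$, which proves the claim.

Since
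$$\sum_j\nu_j\phi_j(\omega;c')\ge(1/c'-1/c)\sum_j\nu_j(1-\cos j\omega),$$
compactness shows that the left-hand side stays nonnegative when a small positive $\nu_1$ is added.

(3) Let $c''<c'$. Because $\nu_1>0$, we now have $\sum\nu_j\phi_j(\omega;c'')\ge\delta'\omega^2$ for some $\delta'>0$. By (3.8), $\phi_j(\omega;c'')\le Cj^2\omega^2$ for all $\omega$ once $|j|$ is large. The second moment of $\nu$ is finite, so we may discard all sufficiently large $|j|$ and keep both $\sum\nu_j\phi_j\ge0$ and $\sum j\nu_j>0$. After rescaling, this is a multiplier at level $c''$, and $c''<c$ was arbitrary. ∎

**Theorem 3.3.** *Let $c>c^\star$, $m>0$, and let $A$ be any constant matrix. For all small $h$, with $L=c/h^2$, there are $f\in\mathcal F_{m,L}$ and starting values for which (2.1) does not converge.*

*Proof.* For fixed $z\ne0,1$ and small $h$, the linear part of (2.1) responds to the input $hg_k=z^k$ with $y_k=-h\chi_h(z)z^k$. Here $\chi_h\to\chi$ locally uniformly as $h\downarrow0$.

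Suppose $\gamma<0$. Since $\chi(e^s)=s^{-2}+\gamma/s+O(1)$, the equation $1+\epsilon\chi(e^s)=0$ has a root $s=\mathrm i\sqrt\epsilon-\gamma\epsilon/2+O(\epsilon^{3/2})$. Fix $\epsilon\in(0,c)$ so small that $\operatorname{Re}s>0$. For small $h$, Hurwitz's theorem gives a zero of $1+\epsilon\chi_h$ with $|z|>1$. The algorithm then diverges on $f=\epsilon\|x\|^2/(2h^2)$.

If $\gamma\ge0$, Lemma 3.2 provides a strict cycle. With $z_l=e^{2\pi\mathrm il/P}$, define in $\mathbb C^{P-1}$
$$hg_k=(\sqrt{u_l}\,z_l^k)_l,\qquad y_k=-h\big(\sqrt{u_l}\,\chi_h(z_l)z_l^k\big)_l,\qquad \tilde g_k=g_k-my_k.$$
The quantity
$$\langle\tilde g_k,y_k-y_{k-j}\rangle-\frac{\|\tilde g_k-\tilde g_{k-j}\|^2}{2(L-m)}$$
does not depend on $k$, and as $h\downarrow0$ it tends to minus the sum in (3.7). It is therefore positive for small $h$ and $0<j<P$. By (I), the triples $(y_k,\tilde g_k,0)$ are interpolated by a convex function with $(L-m)$-Lipschitz gradient. Adding $m\|x\|^2/2$ gives a function on which (2.1) has a nonconstant periodic orbit. ∎

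## 4 The differential equations

The algorithms of Section 3.1 lose energy in a way that solutions of (1.3) cannot. We now show that a valid bound is unaffected by such a loss, because the missing energy can be stored in small, fast oscillations in additional dimensions. The device is in the spirit of Nash's spirals [19] and of mechanical heat baths [20]. The difficulty here is to keep the potential convex.

### 4.1 The construction

A *path* is a $C^1$, piecewise $C^2$ curve $X:[0,T]\to\mathbb R^d$, together with an initial value $w(0)$ and a value of $\ddot X$ at each break point. It determines $\eta=(\dot X,w)$ and a force $G$ through
$$\dot w=-A_{21}\dot X-A_{22}w,\qquad G=-\ddot X-b\dot X-A_{12}w. \tag{4.1}$$
The path solves (1.3) when $G=\nabla f(X)$.

We add to $[0,T]$ an isolated point $\star$, which represents the minimizer. All functions of time are set to zero at $\star$. Let $\mathcal J$ be the compact set of pairs $(t,s)\ne(\star,\star)$. For a path and a continuous real function $U$, define
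$$\begin{aligned}
D(t,s)&=U(s)-U(t)-\langle G(t),X(s)-X(t)\rangle-\tfrac m2\|X(s)-X(t)\|^2,\\
\mathcal P&=\alpha_1U(T)+Q_1(X(T),\eta(T))-\alpha_0U(0)-Q_0(X(0),\eta(0)).
\end{aligned}$$
A *triple* $(X,U,\theta)$ consists of a $C^\infty$ path and continuous real functions $U,\theta$ such that
$$\frac d{dt}(U+\theta)=\langle G,\dot X\rangle-2b\theta. \tag{4.2}$$
The function $\theta$ will be the kinetic energy in the additional dimensions.

Suppose that a triple satisfies
$$D(t,s)+2\theta(t)>0\quad\text{on }\mathcal J. \tag{4.3}$$
Taking $s=t$ shows that $\theta>0$. After a uniformly small change of $\theta$ and $U$ that preserves (4.2) and (4.3), we may assume that $\theta$ is smooth. We now build an exact solution of (1.3).

*First step.* In $L^2(\mathbb R)$, consider the curve $\zeta(\tau)=(2/\pi)^{1/4}e^{-(\cdot-\tau)^2}$. It satisfies $\langle\zeta(\tau),\zeta(\tau')\rangle=K(\tau-\tau')$, with $K(\tau)=e^{-\tau^2/2}$. For a large $\Omega$, put
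$$Z(t)=\Omega^{-1}\rho(t)\zeta(\Omega t),\qquad\rho=\sqrt{2\theta}.$$
Let $w^Z$ and $H$ be the memory variables and the force that (4.1) associates with $Z$, taking $w^Z(0)=0$. The derivative of $w^Z+A_{21}Z$ is $\dot A_{21}Z-A_{22}w^Z$, so $w^Z=O(\Omega^{-1})$. Consequently,
$$\dot Z=\rho\zeta'+O(\Omega^{-1}),\qquad H=-\Omega\rho\zeta''+O(1),\qquad\dot H=-\Omega^2\rho\zeta'''+O(\Omega).$$

*Second step.* Set $\hat X=(X,Z)$, $\hat G=(G,H)$ and $\hat U(t)=U(0)+\int_0^t\langle\hat G,\dot{\hat X}\rangle$. We have $\|\dot Z\|^2=2\theta+O(\Omega^{-1})$ and
$$\langle H,\dot Z\rangle=-\frac12\frac d{dt}\|\dot Z\|^2-b\|\dot Z\|^2+O(\Omega^{-1}).$$
Integrating and using (4.2), we obtain $\hat U=U+O(\Omega^{-1})$.

*Third step.* Let $\hat D$ be the function $D$ of $(\hat X,\hat U)$. If $t$ or $s$ is $\star$, then $\hat D=D+2\theta(t)+O(\Omega^{-1})$, which is positive for large $\Omega$. Otherwise, with $\tau=\Omega(t-s)$,
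$$\hat D(t,s)=D(t,s)+2\theta(t)-\rho(t)\rho(s)(1-\tau^2)e^{-\tau^2/2}+O(\Omega^{-1}).$$
We distinguish three ranges.

- If $|\tau|\ge1$, this expression is positive by (4.3).
- If $1/2\le|\tau|\le1$, then $D=O(\Omega^{-1})$, and so $\hat D\ge\theta(t)/2-O(\Omega^{-1})>0$.
- If $|\tau|\le1/2$, we use instead the identity
$$\hat D(t,s)=\int_t^s\!\!\int_t^{s'}\langle\dot{\hat G}(t'),\dot{\hat X}(s')\rangle\,dt'\,ds'-\frac m2\|\hat X(s)-\hat X(t)\|^2. \tag{4.4}$$
The integrand is $\Omega^2\rho(t')\rho(s')K^{(4)}(\Omega(t'-s'))+O(\Omega)$, and $K^{(4)}\ge1$ on $[-1/2,1/2]$.

Thus, for each large $\Omega$, there is $\eps>0$ such that $\hat D(t,s)\ge\epsilon(t-s)^2$ on $[0,T]^2$ and $\hat D\ge\epsilon$ on the rest of $\mathcal J$.

*Fourth step.* Project $Z$ onto the first $j$ vectors of an orthonormal basis. The force is projected accordingly, and both $Z$ and $H$ are recovered in the $C^1$ norm as $j\to\infty$. By (4.4), the inequalities of the third step persist for large $j$, with a smaller $\epsilon$.

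Since $\hat G-m\hat X$ is Lipschitz in $t$, the data
$$\big(\hat X,\ \hat G-m\hat X,\ \hat U-\tfrac m2\|\hat X\|^2\big),$$
indexed by $[0,T]\cup\{\star\}$, satisfy (I) with a sufficiently large constant. Hence there is $\hat f\in\mathcal F_m$, with minimum $\hat f(0)=0$, such that $\hat f(\hat X)=\hat U$ and $\nabla\hat f(\hat X)=\hat G$. The path $\hat X$ solves (1.3) for $\hat f$.

**Lemma 4.1.** *Let (2.3) be valid, and let $\kappa_0$ be the coefficient of $\|v\|^2$ in $Q_0$. Every triple that satisfies (4.3) has $\mathcal P\le2\kappa_0\theta(0)$.*

*Proof.* Apply (2.3) to $\hat f$ and $\hat X$. Let $j\to\infty$ and then $\Omega\to\infty$. The contribution of $Z$ to $Q_1$ is nonnegative, and its contribution to $Q_0$ tends to $2\kappa_0\theta(0)$. ∎

### 4.2 A converse Lyapunov theorem

**Theorem 4.2.** *The bound (2.3) is valid if and only if there are a bounded measurable function $q\ge0$ and a finite measure $\Lambda\ge0$ on $\mathcal J$ such that, for every path and every absolutely continuous $U$,*
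$$\mathcal P\le\int_0^Tq\,\big(\dot U-\langle G,\dot X\rangle\big)\,dt-\int_{\mathcal J}D\,d\Lambda. \tag{4.5}$$

*Proof.* For a solution of (1.3) and $U=f(X)$, the first integral vanishes and $D\ge0$. This proves sufficiency.

Assume now that (2.3) is valid. To each triple, assign the element
$$\big(D+2\theta(t),\ \mathcal P-2\kappa_0\theta(0)\big)\in C(\mathcal J)\times\mathbb R .$$
These elements form a convex cone, because we may scale triples, and we may take orthogonal sums of paths while adding their functions $U$ and $\theta$. By Lemma 4.1, this cone misses the open cone of elements with both components positive. The Hahn–Banach and Riesz theorems give $\Lambda\ge0$ and $\lambda_0\ge0$, not both zero, such that all triples satisfy
$$\lambda_0\big(\mathcal P-2\kappa_0\theta(0)\big)+\int\big(D+2\theta(t)\big)\,d\Lambda\le0. \tag{4.6}$$
The zero path with $U=\theta=\exp(-\int_0^tb)$ is a triple satisfying (4.3). Hence $\lambda_0>0$, and we take $\lambda_0=1$.

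Let $\mu$ be the restriction to $[0,T]$ of the first marginal of $\Lambda$. Define a signed measure $\sigma$ on $[0,T]$ and a function $q$ by
$$\int U\,d\sigma=\alpha_1U(T)-\alpha_0U(0)+\int\big(U(s)-U(t)\big)\,d\Lambda,\qquad q(t)=\sigma((t,T]).$$
On the zero path, (4.2) says that $U=u-\theta-2\int_0^tb\theta$, with $u\in\mathbb R$ and $\theta$ arbitrary. The left-hand side of (4.6) is then linear in $(u,\theta)$ and must vanish. Thus
$$\sigma([0,T])=0,\qquad\sigma=2\mu-2bq\,dt-2\kappa_0\delta_0 .$$
The second identity is a Volterra equation for $q$, whose solution is
$$q(t)=2\int_{(t,T]}\exp\Big(-2\int_t^sb\Big)\,\mu(ds)\ge0 .$$

The first identity gives $\int U\,d\sigma=\int q\dot U\,dt$. The difference between the two sides of (4.5) is therefore independent of $U$. When $\dot U=\langle G,\dot X\rangle$, (4.5) is (4.6) with $\theta=0$. This proves (4.5) for smooth paths. For a general path, $\ddot X$ is a bounded pointwise limit of smooth functions, and dominated convergence applies. ∎

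**Remark 4.3.** The Lyapunov functions of [1, 6] correspond to $q=e^{\lambda t}$, with $\Lambda$ carried by the pairs $(t,\star)$. A general certificate also compares pairs of points of the trajectory, so it need not be a function of the current state. The sign $q\ge0$ means that extra dissipation can only help.

## 5 From the differential equations to the algorithms

Fix a method, a level $c<c^\star$, and a valid bound (2.3). Throughout this section $h$ is small, $L=c/h^2$ and $f\in\mathcal F_{m,L}$. We set $A(t)=A(T)$ for $t>T$, and
$$N=\lfloor T/h\rfloor,\qquad J=\lceil h^{-1/5}\rceil,\qquad\varepsilon=h^{1/20}.$$
No attempt has been made to optimize the exponents.

Up to any step $K$, the algorithm (2.1) coincides with (3.1), where $r_k'=\bar\gamma r_k$ and both vectors are replaced by zero for $k\ge K$. Theorem 3.1 and the recursion for $w_k$ give
$$\|\eta_K\|\le C\Big(\sqrt{\mathcal N_0}+h\sum_{k<K}\|\eta_k\|\Big).$$
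Gronwall's lemma and a second application of Theorem 3.1 yield
$$\mathcal N_k+f(y_k)\le C\mathcal N_0,\qquad kh\le T+1. \tag{5.1}$$
From now on, $E_k$ and $\pi_k$ refer to the truncation at $K=\lfloor(T+1)/h\rfloor$.

The velocity may change by $O(1)$ in a single step, and the measure $\Lambda$ may be concentrated at just those steps. We avoid this by shifting the time origin.

**Lemma 5.1.** *If $\mathcal N_0\le1$, there is an integer $i\in[R,R+J)$ such that $\pi_{i+N}\le C\varepsilon$ and*
$$\alpha_1f(y_{i+N})+Q_1(x_{i+N},\eta_{i+N})\le\alpha_0f(y_i)+Q_0(x_i,\eta_i)+C\varepsilon. \tag{5.2}$$

*Proof.* For each $i$ in this range, take the path with $X(0)=x_i$ and $w(0)=w_i$ whose velocity interpolates linearly the values $\dot X(jh)=v_{i+j}$. Write $k=k(t)=i+\lfloor t/h\rfloor$, so that $\ddot X(t)=-p_k/h$. Put
$$e_i(t)=\pi_k+\pi_{k+1}+\varepsilon .$$

We have $X(jh)=x_{i+j}+\frac h2(v_i-v_{i+j})$, so $X(t)=y_k+O(h)$. Also $\dot X(t)=v_k+O(\pi_k)$, and (3.5) gives $\int_0^T\pi_{k(t)}\,dt\le Ch^{1/4}$. Since $A(kh)=A(t)+O(Jh)$, Gronwall's lemma shows that $w(t)=w_k+O(\varepsilon)$. Therefore
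$$\eta(t)=\eta_k+O(e_i(t)),\qquad G(t)=g_k+O(e_i(t)).$$

Let $E(t)$ interpolate linearly the values $E(jh)=E_{i+j}$, and choose $U=E-\frac12\|\dot X\|^2$. By (3.4) and $f(y_{k+1})-f(y_k)=O(\pi_k)$, we have $U(t)=f(y_k)+O(e_i(t))$. By (3.3) and $\hat\epsilon_k=O(h)$,
$$\dot U-\langle G,\dot X\rangle=\dot E+\langle(A\eta)_1,\dot X\rangle\le Ce_i(t).$$

Replacing $U,G,X$ in $D(t,s)$ by $f(y_k),g_k,y_k$ gives a nonnegative number, because $f$ is $m$-strongly convex. The gradients may be large, but the positions are changed by only $O(h)$, and $h\|g_k\|\le\pi_k$. Hence
$$D(t,s)\ge-C\big(e_i(t)+e_i(s)\big).$$

Theorem 4.2 now yields (5.2) with $C\int e_i\,d\varsigma$ in place of $C\varepsilon$. Here $\varsigma$ is a fixed finite measure on $[0,T]$, namely the sum of Lebesgue measure, the two marginals of $\Lambda$, and $\delta_0+\delta_T$.

For each $t$, (3.5) shows that the average of $e_i(t)$ over the $J$ values of $i$ is at most $C\varepsilon$. Some $i$ thus has $\int e_i\,d\varsigma\le C\varepsilon$. For that $i$, also $\pi_{i+N}\le e_i(T)\le C\varepsilon$. ∎

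The first consequence concerns the algorithm (2.1) as it stands.

**Theorem 5.2.** *Let $A$ be constant and put $\bar{\mathcal N}=f(x)+\|x\|^2+\|\eta\|^2$. Suppose that, for all $f\in\mathcal F_m$, all solutions of (1.3) satisfy*
$$\bar{\mathcal N}(t)\le C_0e^{-\lambda t}\bar{\mathcal N}(0),\qquad t\ge0.$$
*Let $c<c^\star$ and $0<\lambda'<\lambda$. Then there are $C$ and $h_0>0$ such that, for $h\le h_0$, $f\in\mathcal F_{m,c/h^2}$ and any starting values,*
$$\mathcal N_k\le Ce^{-\lambda'kh}\mathcal N_0,\qquad k\ge0.$$

*Proof.* By scaling, take $\mathcal N_0=1$. The Lipschitz property of $\sqrt f$ gives
$$\mathcal N_k\le C\big(f(y_k)+\|x_k\|^2+\|\eta_k\|^2+\pi_k^2\big).$$
Apply Lemma 5.1 to the assumed bound at time $T$. Use (5.1) to pass from step $0$ to step $i$, and from step $i+N$ to step $N+R+J$. Each of these two stretches lasts less than one unit of time, so
$$\mathcal N_{N+R+J}\le C_1e^{-\lambda T}+C_T\varepsilon,$$
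with $C_1$ independent of $T$. Choose $T$, and then $h_0$, so that the right-hand side is at most $e^{-\lambda'(T+1)}$. Now iterate, using (5.1) at the intermediate steps. ∎

To recover the constants as well, we remove the transients at both ends. The *processed algorithm* has three stages, with $M=\lceil h^{-1/2}\rceil$:

1. Take $M$ gradient steps of length $1/L$ from $x^{\rm in}$ to obtain $x_0$.
2. Take $N$ steps of (2.1), starting with $\eta_0=0$ and $v_{-j}=0$.
3. Take $M$ gradient steps from $x_N$ to obtain $x^{\rm out}$.

The cost is $N+O(\sqrt N)$ gradient evaluations.

**Theorem 5.3.** *Let (2.3) be valid with $Q_1=\beta_1\|x\|^2$, and let $c<c^\star$. For small $h$ and all $f\in\mathcal F_{m,c/h^2}$, the processed algorithm satisfies*
$$\alpha_1f(x^{\rm out})+\beta_1\|x^{\rm out}\|^2\le\alpha_0f(x^{\rm in})+Q_0(x^{\rm in},0)+Ch^{1/20}\big(f(x^{\rm in})+\|x^{\rm in}\|^2\big).$$

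*Proof.* Normalize $f(x^{\rm in})+\|x^{\rm in}\|^2=1$. By (III), $\mathcal N_0\le1$ and $h\|\nabla f(x_0)\|\le Ch^{1/4}$.

The first $R+J$ steps of (2.1) are steps of (3.1) for the function
$$\tilde f=f-f(x_0)-\langle\nabla f(x_0),\cdot-x_0\rangle,$$
with $r_k+\nabla f(x_0)$ in place of $r_k$. Since $\tilde f(x_0)=\min\tilde f=0$, Theorem 3.1 applies with $S\le CJh^{1/4}\le C\varepsilon$. For the index $i$ of Lemma 5.1, we deduce that
$$\|\eta_i\|+\|x_i-x_0\|\le C\varepsilon,\qquad f(y_i)\le f(x_0)+C\varepsilon .$$
By (III), the right-hand side of (5.2) is then at most $\alpha_0f(x^{\rm in})+Q_0(x^{\rm in},0)+C\varepsilon$.

At the other end, $x_N$ lies within $CJh$ of both $x_{i+N}$ and $y_{i+N}$. Hence (III) gives
$$\|x^{\rm out}\|\le\|x_{i+N}\|+CJh,\qquad f(x^{\rm out})\le f(y_{i+N})+CJ^2/M .$$
Both errors are $O(\varepsilon)$. ∎

**Remark 5.4.** For fixed $f$ and $h\downarrow0$, the point $x^{\rm out}$ converges to $x(T)$, where $x$ solves (1.3) with $x(0)=x^{\rm in}$ and $\eta(0)=0$. In the limit, the algorithm therefore cannot have better constants than those solutions.

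## 6 Nesterov, Heavy Ball and the best possible methods

The threshold is easily found for the most familiar methods. We derive it here directly from (2.2); for related exact results on discretizations of (1.1), see [12].

**Lemma 6.1.** *A method has $c^\star>0$ if and only if $\gamma\ge1/2$. If $\ell=0$ and $\gamma\ge1/2$, then $c^\star=4/(1+2\gamma)$.*

*Proof.* Letting $\omega\to0$ in (2.2) gives $\gamma\ge\frac12\sum j^2\nu_j\ge\frac12$. Conversely, if $\gamma\ge1/2$, then
$$\phi_1(\omega;c)=-\frac12+\sum_j\gamma_j\cos((j+1)\omega)+\frac{1-\cos\omega}c$$
is nonnegative as soon as $1/c\ge\sum(j+1)^2|\gamma_j|$. For $\ell=0$, this expression is affine in $\cos\omega$ and is nonnegative when $c\le4/(1+2\gamma)$. That restriction is necessary, because (2.2) at $\omega=\pi$ forces $\chi(-1)+1/c\ge0$. ∎

The Heavy Ball method thus has $c^\star=0$, and Nesterov's method has $c^\star=4/3$. In [1], Lyapunov functions of one particular form were found to require $\gamma\to1$. Inheriting the bounds themselves requires only $\gamma\ge1/2$.

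The largest threshold in this family, $c^\star=2$, occurs at $\gamma=1/2$. These two numbers are the limiting parameters of the triple momentum method [21].

Theorem 5.3 can also be used backwards, to carry oracle lower bounds over to differential equations. Continuous-time lower bounds of the correct order, based on quadratic functions, were given in [22]. For (1.3) we obtain the exact constant.

**Theorem 6.2.** *Let $m>0$. Suppose that, for some equation (1.3) and some $\kappa_0\ge0$, the bound*
$$f(x(T))\le\vartheta f(x(0))+\kappa_0\|\eta(0)\|^2$$
*is valid. Then $\vartheta\ge e^{-\sqrt{2m}\,T}$, and the constant $\sqrt{2m}$ cannot be lowered. Moreover, every method has $c^\star\le2$.*

*Proof.* Take any method and any $c<c^\star$. Since $\|x\|^2\le2f(x)/m$, Theorem 5.3 shows that $N+2M$ gradient evaluations reduce $f$ by the factor $\vartheta+C\varepsilon$. Repeat the processed algorithm $j$ times. By (II),
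$$\frac L2(\vartheta+C\varepsilon)^j\ge\frac m2\big(1-h\sqrt{m/c}\big)^{2j(N+2M)} .$$
Taking $j$-th roots, and letting $j\to\infty$ and then $h\downarrow0$, we obtain
$$\vartheta\ge e^{-2T\sqrt{m/c}}. \tag{6.1}$$
The method with $\ell=0$, $\gamma=1/2$ allows $c\uparrow2$, which proves the first assertion.

For the remaining assertions we use the Lyapunov function of [2]. Let $0<\lambda<\sqrt{2m}$, take $b=3\lambda/2$ in (1.1), and set
$$W=f(x)+\tfrac12\|v+\lambda x\|^2-\tfrac{\lambda^2}4\|x\|^2\ \ge\ \Big(1-\frac{\lambda^2}{2m}\Big)f(x).$$
By strong convexity,
$$\dot W=-\lambda\big(\langle\nabla f(x),x\rangle+\tfrac12\|v\|^2+\lambda\langle x,v\rangle\big)\le-\lambda W.$$
The hypothesis of the theorem therefore holds for all $T$, with $\vartheta=Ce^{-\lambda T}$ and $C$ independent of $T$. This shows that $\sqrt{2m}$ is sharp. Together with (6.1), it also gives $\sqrt{2m}\le2\sqrt{m/c}$, that is, $c\le2$. ∎

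The optimization of the friction undertaken in [1, 2] is thus complete for $\mathcal F_m$: neither time dependence nor memory improves the exponent attained by Polyak's equation.

**Remark 6.3.** We have not treated the critical level $c=c^\star$, methods with several gradient evaluations per step, or nonlinear damping. Friction coefficients that are singular at $t=0$, such as the $3/t$ of [3], are covered on intervals $[t_0,T]$ with $t_0>0$.
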